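# Conditional likelihood when the index model is wrong: minimax rates and efficient estimation of the most informative index

Claude

*Autonomous unpublished manuscript*

**Abstract**

When an index model is false, maximum conditional likelihood targets the projection of the covariates that carries the most information about the response. We find the minimax rate for estimating this projection, for any number $k$ of indices in fixed dimension. The joint density has Gaussian-type tails after a fixed transformation of the response. Its smoothness, measured relative to its own size, is $s>0$ in the covariates and $r>0$ in the response, and both are known. The expected log-likelihood falls at least quadratically away from its maximum. Under these conditions the root-$n$ rate is attainable if and only if $(k+4)/s+1/r\le 4$. With strict inequality, a corrected kernel likelihood estimator is efficient. Beyond the threshold there are two slower regimes, and both rates are determined up to constants. We also find the minimax rate for the maximal information itself.

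*JEL classification:* C13, C14, G22

*Keywords:* single-index model, misspecification, mutual information, projection pursuit, minimax rate.

## 1 Introduction

An index model states that a response $Y$ depends on a $d$-dimensional vector $X$ through $k<d$ linear combinations:

$$f(y|x)=f_\theta(y|\theta'x).\tag{1}$$

Here $f_\theta$ is the conditional density of $Y$ given $\theta'X$. For $k=1$, Bolancé, Cao and Guillen (2018) maximise a kernel estimate of the conditional likelihood. They prove asymptotic normality assuming (1), with three derivatives in the index and two in the response. The efficiency results of Delecroix et al. (2003) and Ma and Zhu (2013) also assume (1).

In applications the index is often a summary, and (1) need not hold. Bolancé et al. fit it to the same accident costs with three different sets of covariates. The object being estimated is then the maximiser $\theta_*$ of the expected conditional log-likelihood. This is the best index in the Kullback–Leibler sense, and it maximises the mutual information $I(Y;\theta'X)$.

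This criterion was studied by Yin and Cook (2005), Fan et al. (2009) and Rosemarin (2012). In neuroscience its maximiser is called the maximally informative dimension (Sharpee et al., 2004), and its maximal value is a max-sliced mutual information (Tsur et al., 2023). Hall (1989), Hall and Yao (2005) and Ichimura and Lee (2010) treat best indices under quadratic criteria. These works analyse particular estimators under sufficient conditions. To our knowledge, neither the optimal rate for $\theta_*$ nor the smoothness needed for root-$n$ estimation has been determined.

We determine both, under conditions A1–A3 below. For one index and common smoothness $s=r$, the answer is as follows.

| Smoothness | Minimax rate for $\theta_*$ |
|---|---|
| $0<s<1$ | $(\sqrt{\log n}/n)^{s/(2s+1)}$ |
| $1\le s<3/2$ | $n^{-(2s-1)/(2s+1)}$ |
| $s=3/2$ | $n^{-1/2}$, with no locally uniform limit law in general |
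| $s>3/2$ | $n^{-1/2}$, attained efficiently |

The two slow regimes have different causes. If $s\ge1$, an undetectable oscillation of the density tilts the likelihood and moves its peak. If $s<1$, it creates a new, narrow peak, and the unknown position of that peak costs a logarithm. Both effects occur with exactly normal covariates, among distributions that cannot be reliably distinguished from a smooth model satisfying (1).

The method builds on the theory of integral functionals. Quadratic and cubic corrections come from Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996). We combine them with twicing (see Newey et al., 2004). That theory suggests the middle exponent in the table, and it supplies the random-sign method for lower bounds. Mixing nearly orthogonal alternatives is a device from adaptive testing (Spokoiny, 1996), and Serdyukova (2026) finds a logarithmic price for unknown orientation in pointwise regression. The additional work here is to control the corrections as a process in $\theta$, without a positive lower bound on the density, and to locate the maximiser under the least favourable alternatives.

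Section 2 defines the estimator and states the results. Section 3 applies them to claim cost distributions, and Section 4 concludes. Appendix A contains the proofs.

## 2 The estimator

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,Y)$, with density $p$ on $\mathbb R^{d+1}$. The integers $1\le k<d$ are fixed.

The parameter $\theta$ is a $d\times k$ matrix with orthonormal columns. Only its span matters, so we regard it as a point of the Grassmann manifold $\mathbb G$, with geodesic distance $\rho$. Let $p_\theta(w)$, $w=(t,y)$, be the density of $W=(\theta'X,Y)$, and let $p^0_\theta(t)$ be that of $\theta'X$. For smoothness parameters $s,r\in(0,\infty)$, put

$$D=k/s+1/r,\qquad \alpha=\min(s,1).$$

### 2.1 Semiparametric conditional likelihood

Let $\Psi(v)=v\log v$. The expected log-likelihood and its ideal sample version are

$$l(\theta)=E\log f_\theta(Y|\theta'X)=\int\Psi(p_\theta)-\int\Psi(p_\theta^0),\qquad \tilde l_n(\theta)=\frac1n\sum_{i=1}^n\log f_\theta(Y_i|\theta'X_i).$$

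The second cannot be computed, because $f_\theta$ is unknown. Since $I(Y;\theta'X)$ equals $l(\theta)$ plus the entropy of $Y$, a strictly increasing transformation of $Y$ does not change $\theta_*$.

### 2.2 Corrected maximum conditional likelihood estimation

We first estimate $\int\Psi(p_\theta)$. Split the sample into four equal parts, discarding at most three observations. Let $\mu_0,\dots,\mu_3$ be the empirical laws of $W$ in these parts.

Take a smooth, compactly supported product kernel $G(t,y)$ that is radial in $t$. Each factor has integral one and vanishing moments of orders $1,\dots,\lceil\max(s,r)\rceil$. Let $G_a$ be its rescaling with bandwidths

$$h_1=a^{1/s}\ \text{ in } t,\qquad h_2=a^{1/r}\ \text{ in } y.$$

The bandwidths will depend on the local size of the density. Put $\eta=D/(8+2D)$, and let $\bar p_\theta$ be the kernel estimate from $\mu_0$ with both bandwidths equal to $n^{-\eta/(2k+6)}$. Choose a smooth $\chi\ge0$, supported in $[e^{-1},e]$, such that $\sum_{j\in\mathbb Z}\chi(e^jv)=1$ for $v>0$.

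Let $\Lambda$ be $1$ or $\log n$. For each integer $j\le(1-\eta)\log n$, set

$$\chi_j=\chi(e^j\bar p_\theta),\quad N=ne^{-j},\quad a=(\Lambda/N^2)^{1/(4+D)},\quad a_0=N^{-1/(2+D)},\quad b=\min(a_0,a^{3/4}).$$

The pilot at level $j$ is $\tilde p=G_{a_0}*\mu_0$. Its error is estimated by the signed measure $\hat e_1=\mu_1-\tilde p$ and by the functions $\hat e_{i,a}=G_a*\mu_i-\tilde p$. Define

$$\begin{aligned}F_j(\theta)=\int\chi_j\Big\{&\Psi(\tilde p)+\Psi^{(1)}(\tilde p)\hat e_1+\tfrac12\Psi^{(2)}(\tilde p)\,\hat e_{2,a}(2\hat e_1-\hat e_{1,a})\\&+\tfrac16\Psi^{(3)}(\tilde p)\,\hat e_{2,b}\hat e_{3,b}(3\hat e_1-2\hat e_{1,b})\Big\}.\end{aligned}\tag{2}$$

Sum over $j$, and average over the four cyclic relabellings of the parts. Estimate $\int\Psi(p_\theta^0)$ in the same way, deleting $y$ and replacing $D$ by $k/s$. The difference of the two estimates is $\hat l_n(\theta)$. It depends only on the span of $\theta$.

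The estimator $\hat\theta_n$ is defined as follows.

- If $s\ge1$, take $\Lambda=1$ and maximise $\hat l_n$ over $\mathbb G$.
- If $s<1$, take $\Lambda=\log n$ and maximise over an $n^{-1/\alpha}$-net $\mathbb G_n$ of polynomial size.

If some pilot fails to be positive on the support of its $\chi_j$, choose $\hat\theta_n$ arbitrarily.

### 2.3 Main results

Model (1) is not assumed. We use the following conditions.

**A1:** $L^{-1}e^{-L|z|^2}\le p(z)\le Le^{-|z|^2/L}$.

**A2:** Put $p^+(z)=e^{L(1+|z|)}p(z)$. The partial derivatives of $p$ in $x$ of order at most $s_0=\lceil s\rceil-1$ are bounded in absolute value by $p^+$. Those of order $s_0$ satisfy

$$|\partial p(z_1)-\partial p(z_2)|\le\{p^+(z_1)+p^+(z_2)\}\,|z_1-z_2|^{s-s_0}$$

whenever $z_1$ and $z_2$ differ only in $x$. The same holds in $y$, with $r$ in place of $s$.

**A3:** For some $\theta_*$ and all $\theta$, $\ l(\theta_*)-l(\theta)\ge\kappa\rho(\theta,\theta_*)^2$, where $\kappa>0$.

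Let $\mathcal P$ be the class defined by A1–A2, and let $\mathcal P_\kappa$ be its subclass satisfying A3. When $s>1$, the function $l$ is twice continuously differentiable (Lemma 4). In that case A3 holds for some $\kappa$ exactly when the maximiser is unique and has a nonsingular Hessian.

We call $\delta_n$ the *minimax rate* over a class if two things hold. Some estimator has error $O_P(\delta_n)$ uniformly over the class. Also, for some $c>0$ and all large $n$, every estimator has error above $c\delta_n$ with probability at least $c$ under some member of the class.

Upper bounds below hold for all $L$ and $\kappa$. Lower bounds, including Theorem 2(b), are for $L\ge L_0$ and $\kappa\le\kappa_0$, where $L_0$ and $\kappa_0$ depend only on $d,k,s,r$.

**Theorem 1.** *The minimax rate for $\theta_*$ over $\mathcal P_\kappa$ is*

$$\delta_n=\begin{cases}(\log n/n^2)^{1/(4+D)},&s<1,\\[2pt] n^{-1/2}+n^{-(4-2/s)/(4+D)},&s\ge1,\end{cases}$$

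*and $\hat\theta_n$ attains it. In particular, the rate is $n^{-1/2}$ if and only if $(k+4)/s+1/r\le4$. The lower bound holds even if $X$ is known to be standard normal.*

For the next result, use normal coordinates $u\in\mathbb R^{k(d-k)}$ centred at $\theta_*$, and write $\hat u_n$ for the coordinates of $\hat\theta_n$. Put

$$V=-\nabla^2_ul(\theta_*),\qquad S(Z)=\nabla_u\log f_\theta(Y|\theta'X)\big|_{\theta=\theta_*}.$$

**Theorem 2.** *(a) If $(k+4)/s+1/r<4$ and $p\in\mathcal P_\kappa$, then*

$$\sqrt n\,\hat u_n=V^{-1}n^{-1/2}\sum_{i=1}^nS(Z_i)+o_P(1)\ \to\ \mathcal N\big(0,V^{-1}E(SS')V^{-1}\big).$$

*The estimator is asymptotically efficient in $\mathcal P_\kappa$ at every $p$ that satisfies A1–A3 with a smaller $L$ and a larger $\kappa$.*

*(b) If $(k+4)/s+1/r=4$, there is an infinitely smooth $p_0\in\mathcal P_\kappa$, satisfying (1), with the following property. In coordinates centred at its index, no estimator $\check u_n$ makes $\sqrt n\{\check u_n-u_*(p_n)\}$ converge to one common law along all sequences $p_n\in\mathcal P_\kappa$ with $p_n/p_0\to1$ uniformly.*

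Thus the sandwich covariance in Theorem 3 of Bolancé et al. remains attainable when their model fails. The maximal information can be estimated even without A3.

**Theorem 3.** *The minimax rate for $I_*=\max_\theta I(Y;\theta'X)$ over $\mathcal P$ is*

$$n^{-1/2}+(\log n/n^2)^{2/(4+D)}.$$

All the upper bounds follow from one expansion. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and put $q_n=2\lceil\log n\rceil$.

**Lemma 1.** *There are random functions $R_1,R_2$ such that, with probability tending to one,*

$$\hat l_n=\tilde l_n+R_1+R_2\quad\text{on }\mathbb G.$$

*For some $c>0$ and every fixed even $q\ge4$, they satisfy the following bounds. All statements are uniform over $\mathcal P$ and $\mathbb G$.*

*(a) $\|R_1(\theta)\|_q\le Cn^{-1/2-c}$ and $\|R_1(\theta_1)-R_1(\theta_2)\|_q\le n^{-1/2+o(1)}\rho(\theta_1,\theta_2)^\alpha$. If $s>1$, the factor $n^{o(1)}$ can be replaced by $Cn^{-c}$.*

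*(b) If $\Lambda=\log n$, then $\|R_2(\theta)\|_{q_n}\le C(\log n/n^2)^{2/(4+D)}$.*

*(c) If $\Lambda=1$ and $s\ge1$, then $\|R_2(\theta_1)-R_2(\theta_2)\|_q\le Cn^{-(4-2/s)/(4+D)}\rho(\theta_1,\theta_2)$.*

## 3 Application to claim cost distributions

Condition A1 allows heavy-tailed costs, because the response may be transformed. Let $X$ follow a finite mixture of nondegenerate normal laws. Given $X=x$, let the cost $Y^\circ$ have the Champernowne distribution function

$$\frac{v^{\gamma(x)}}{v^{\gamma(x)}+m(x)^{\gamma(x)}},\qquad v>0,$$

where $\log\gamma$ and $\log m$ have bounded Hölder norms of order $s$. The tail exponent and the median may depend on all covariates in unrelated ways, and the mean may be infinite.

Put $Y=\Phi^{-1}\{Y^\circ/(1+Y^\circ)\}$, where $\Phi$ is the standard normal distribution function, and let $g=\log\{\Phi/(1-\Phi)\}$. With $\psi$ the logistic density,

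$$f(y|x)=\gamma(x)\,g^{(1)}(y)\,\psi\big(\gamma(x)\{g(y)-\log m(x)\}\big).$$

Here $|g(y)|$ is of order $y^2$ at infinity, $g^{(1)}$ is bounded away from zero, and all derivatives of $g$ grow at most polynomially. Hence A1 holds. The Hölder norms of $\log p$ on unit balls also grow polynomially, which gives A2 for every $r$, with a suitable $L$.

Take $k=1$ and $r$ large. By Theorem 2, if $s>5/4$ and A3 holds, the best single risk score has a root-$n$ asymptotically normal estimator. No claim of necessity is made for this subfamily.

## 4 Conclusions

Under A1–A3, the most informative index can be estimated to first order as well as by maximising the ideal likelihood, provided $(k+4)/s+1/r<4$. The threshold is exact, and the corrected likelihood remains rate optimal at and beyond it.

The results concern fixed dimension, continuous covariates and known smoothness. They do not cover data-driven choice of $s$ and $r$, the uncorrected leave-one-out criterion, or the cost of global maximisation.

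## Appendix A Proofs of Theorems 1–3

Positive constants $c,C$ may change from line to line and are uniform over the class. The sample size is large. We write $M(w)$ for any bound of the form $e^{C(1+|w|)}$.

The arguments for $p_\theta$ also apply to $p_\theta^0$ and to the density of $Y$, after deleting $y$ or $t$. This decreases $D$, and therefore improves the bounds in Lemma 1.

**Lemma 2.** *Under A1–A2, uniformly in $\theta$:*

*(a) $C^{-1}e^{-L|w|^2}\le p_\theta(w)\le Ce^{-|w|^2/L}$, and $E(e^{\beta|Z|}\mid W=w)\le M(w)$ for each fixed $\beta$.*

*(b) At distances up to one, $p_\theta$ and $v_\theta(w)=p_\theta(w)E(X|W=w)$ satisfy the bounds of A2 in $(t,y)$, with $Mp_\theta$ in place of $p^+$.*

*(c) We have*
$$|\log p_{\theta_1}(w_1)-\log p_{\theta_2}(w_2)|\le M(w_1)M(w_2)\big(|\theta_1-\theta_2|^\alpha+|t_1-t_2|^\alpha+|y_1-y_2|^{\min(r,1)}\big).$$

*(d) If $s>1$, then $p_\theta(t,y)$ is continuously differentiable in $(\theta,t)$. Its derivative in the direction $\dot\theta$ is $-\operatorname{div}_t(\dot\theta'v_\theta)$.*

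**Proof.** Write $p_\theta(w)=\int p(\theta t+\theta_\perp u,y)\,du$, where $\theta_\perp$ completes $\theta$ to an orthogonal matrix. Integrating A1 gives the first part of (a). For large $C$, the region $|u|>C(1+|w|)$ contributes at most $e^{-L|w|^2}$ to $\int e^{\beta|z|}p\,du$. Elsewhere $e^{\beta|z|}\le M(w)$. This gives the second part.

Derivatives of order below $s_0$ satisfy

$$|\partial p(z_1)-\partial p(z_2)|\le M(z_1)M(z_2)\{p(z_1)+p(z_2)\}|z_1-z_2|$$

when only $x$ varies. Indeed, at distances below $1/M(z_1)$, the bound on $\nabla_x\log p$ shows that $p$ changes by at most a factor two, and the mean value theorem applies. At larger distances, bound the two terms separately. The same holds in $y$.

Integrating these inequalities and A2 over $u$, and using (a), proves (b). Applying them to $x$ and $Rx$, for a rotation $R$, gives

$$|p_\theta(w)-p_{R\theta}(w)|\le M(w)\{p_\theta(w)+p_{R\theta}(w)\}|R-I|^\alpha.$$

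There are corresponding inequalities in $t$ and $y$. An inequality $|A-B|\le\epsilon(A+B)$ gives $|\log(A/B)|\le3\epsilon$ if $\epsilon\le1/2$. For larger $\epsilon$, use $|\log p_\theta(w)|\le C(1+|w|^2)$. This proves (c).

Differentiability in (d) follows by dominated convergence. The formula follows by differentiating $Eg(\theta'X,Y)$ for smooth, compactly supported $g$. ⊠

In particular,

$$|\log f_{\theta_1}(Y|\theta_1'X)-\log f_{\theta_2}(Y|\theta_2'X)|\le M(Z)\rho(\theta_1,\theta_2)^\alpha,\tag{3}$$

and $M(Z)$ has moments of all orders.

At level $j$, put $\lambda=e^{-j}$, so that $N=n\lambda\ge n^\eta$. Only levels $j\ge-C$ will occur. We write $M$, without an argument, for any bound of the form $e^{C\sqrt{1+|j|}}$. Thus $M=n^{o(1)}$, and $\sum_jM\lambda^c<\infty$ for every $c>0$.

**Lemma 3.** *Fix $\theta$, a level $j$, and $\nu\in\{2,3\}$. Suppose $K\ge n^c$ and $N^\nu/K^{\nu-1}\ge n^c$. Let $|H(z_1,\dots,z_\nu)|\le(K/\lambda)^{\nu-1}$. Suppose $H$ vanishes unless $C^{-1}\lambda\le p_\theta(w_i)\le C\lambda$ for every $i$ and all differences of the $w_i$ lie in a fixed box of volume $C/K$.*

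*Let $U$ be the integral of $H$ against the centred empirical measures of $\nu$ different parts of the sample. Then, for even $q\le q_n$,*

$$\|U\|_q\le M\sqrt q\,\lambda\,(K^{\nu-1}/N^\nu)^{1/2}.$$

*For fixed $q$, this remains true if the bound on $H$ is multiplied by $\prod_i(1+|x_i|)$.*

**Proof.** Symmetrise in each part, at a total cost of $2^\nu$, and expand the $q$th power. In each part, equality of observation indices defines a partition of $\{1,\dots,q\}$. A term survives only if no partition has a singleton.

Let $B$ be the total number of blocks, and let $g$ be the number of connected components formed by the $\nu$ partitions together. Then $g\le q/2$ and $\nu g\le B\le\nu q/2$.

Integrate the $B$ distinct observations along a spanning tree of each component. By Lemma 2(a), a root contributes at most $M\lambda$. Every other observation contributes at most $C\lambda/K$. With $\zeta=N/K$, one system of partitions therefore contributes at most

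$$(M\lambda K^{\nu-1}N^{-\nu})^q\,\zeta^BK^g.$$

Put $\Delta=q/2-g$. Considering $\zeta\ge1$ and $\zeta<1$ separately gives

$$\zeta^BK^g\le(K\zeta^\nu)^{q/2}\min(K,K\zeta^\nu)^{-\Delta}\le(K\zeta^\nu)^{q/2}n^{-c\Delta}.$$

At most $6\Delta$ elements lie in components of size three or more. The others form pairs, on which all partitions agree. Hence there are at most $q^{q/2+C\Delta}$ systems with a given $\Delta$. Summing over $\Delta$ proves the bound.

With the extra factor, each distinct observation carries a weight of at most $(1+|X|)^q$. Its conditional mean given $W$ is at most $M$ by Lemma 2(a), so the same calculation applies. ⊠

**Proof of Lemma 1.** It suffices to treat one labelling of the parts. We condition on part 0, and set that labelling's remainders to zero outside the event in Step 1.

The definitions give

$$a\le b\le a_0\le n^{-c}a^{1/2},\qquad a_0b^2+a_0^4\le n^{-c}a^2,\qquad b^{-2D}\le Na^{-D}.\tag{4}$$

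For the last inequality, use $a^{-D}\le N^2$ if $b=a^{3/4}$, and use $a_0^{-D}\le\min(N,a^{-D})$ if $b=a_0$.

*Step 1: the pilots.* Let

$$\mathcal A_j=\{(\theta,w):e^{-3}\lambda\le p_\theta(w)\le e^3\lambda\}.$$

On this set, $|w|\le C\sqrt{1+|j|}$. Write $\|g\|$ for the supremum norm on $\mathcal A_j$, and $[g]$ for the $\alpha$-Hölder constant there in $(\theta,t)$, with $y$ fixed.

Pairs of points further apart than $1/M$ contribute at most $M\|g\|$ to $[g]$, so local bounds suffice. All bandwidths are at most $n^{-c}$. By Lemma 2(c), $p_\theta$ changes by a factor $1+o(1)$ over such distances.

Put $u_a=p_\theta-G_a*p_\theta$. Then

$$[p_\theta]\le M\lambda,\qquad \|u_a\|\le M\lambda a,\qquad [u_a]\le M\lambda a^{1-\alpha/s},\tag{5}$$

and likewise for $b$ and $a_0$. The first bound follows from Lemma 2(c). For the second, let $A_t$ and $A_y$ denote smoothing in each variable, and apply Taylor's formula to

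$$I-A_tA_y=(I-A_t)+A_t(I-A_y).$$

The third bound follows from the first if $s\le1$. If $s>1$, Lemma 2(d) expresses every derivative of $p_\theta$ in $(\theta,t)$ through $t$-derivatives of $p_\theta$ and $v_\theta$. The two operators above then contribute $M\lambda h_1^{s-1}$ and $M\lambda h_2^r/h_1$, as required.

With probability tending to one, $\max_i|Z_i|\le C\sqrt{\log n}$. Apply Bernstein's inequality to the kernel estimates and their first derivatives on a sufficiently fine polynomial grid, and extend the bounds by their Lipschitz constants. On $\mathcal A_j$, a kernel with bandwidths $h_1,h_2$ has stochastic error at most

$$M\lambda(Nh_1^kh_2)^{-1/2}\log^2n,$$

provided $Nh_1^kh_2\ge1$. A derivative in $(\theta,t)$ costs a further factor $h_1^{-1}$. At lower densities, the same argument bounds the error of $\bar p_\theta$ with $\lambda=n^{\eta-1}$.

Put $e=p_\theta-\tilde p$. We obtain an event of probability tending to one on which

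$$|\bar p_\theta-p_\theta|\le n^{-c}(p_\theta+n^{\eta-1})\quad\text{everywhere},$$

and, at all levels,

$$[\bar p_\theta]\le M\lambda,\qquad\|e\|\le M\lambda a_0\log^2n,\qquad[e]\le M\lambda a_0^{1-\alpha/s}\log^2n.\tag{6}$$

The functions $e_a=e-u_a$ and $e_b=e-u_b$ obey the same bounds as $e$.

On this event, $|\log(p_\theta/\lambda)|\le2$ on the support of $\chi_j$. Hence $\chi_jg$, extended by zero, has global Hölder constant at most $M(\|g\|+[g])$. Also, $\tilde p/p_\theta\in[1/2,2]$ on $\mathcal A_j$. For $i=2,3,4$ and $0\le v\le1$, it follows that

$$\|\Psi^{(i)}(\tilde p+ve)\|\le C\lambda^{1-i},\qquad[\Psi^{(i)}(\tilde p+ve)]\le M\lambda^{1-i}\log^2n.\tag{7}$$

*Step 2: the conditional mean.* The parts are independent, and

$$e^2-e_a(2e-e_a)=u_a^2,\qquad e^3-e_b^2(3e-2e_b)=u_b^2(e+2e_b).$$

By Taylor's formula, $\int\chi_j\Psi(p_\theta)$ minus the conditional mean of (2) equals

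$$\int\chi_j\Big\{\tfrac12\Psi^{(2)}(\tilde p)u_a^2+\tfrac16\Psi^{(3)}(\tilde p)u_b^2(e+2e_b)+\tfrac16e^4\int_0^1(1-v)^3\Psi^{(4)}(\tilde p+ve)\,dv\Big\}.$$

By (4)–(7), its absolute value is at most $M\lambda a^2$. If $s\ge1$, its Lipschitz constant in $\theta$ is at most $M\lambda a^{2-1/s}$. Assign this bias to $R_2$.

*Step 3: the linear terms.* Expand (2) in the three centred empirical measures. From the linear terms, separate the centred average of $\chi_j\Psi^{(1)}(p_\theta)$ over part 1.

Every remaining linear term is a centred average of a function $g_\theta(W)$. Up to a convolution, $g_\theta$ is $\chi_j$ times a coefficient of order $1/\lambda$ times one of $e,e_a,e_b$. By (6)–(7), its supremum norm is at most $n^{o(1)}a_0$, and its Hölder constant is at most $n^{o(1)}a_0^{1-\alpha/s}$.

We have $a_0\le n^{-c}$, and there are $O(\log n)$ levels. The Marcinkiewicz–Zygmund inequality gives the bounds in (a) for the sum of these terms. Assign them to $R_1$.

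*Step 4: the higher-order terms.* Up to a factor $M$, each term of order two satisfies Lemma 3 with $K=a^{-D}$ or $K=b^{-D}$. The term of order three does so with $K=b^{-D}$. The size conditions follow from (4) and $N^2a^D=\Lambda a^{-4}$. By (4), all these terms have $L^q$ norm at most

$$M\sqrt q\,\lambda a^{-D/2}/N=M\lambda a^2\sqrt{q/\Lambda}.$$

If $s\ge1$, their kernels are absolutely continuous along geodesics in $\theta$. Differentiation preserves the support condition and multiplies the kernel bound by at most $Ma^{-1/s}\prod_i(1+|x_i|)$. For $\Lambda=1$ and fixed $q$, Lemma 3 and Minkowski's inequality therefore bound the increments by

$$M\lambda a^{2-1/s}\rho(\theta_1,\theta_2).$$

Assign these terms to $R_2$. For $0<\beta\le2$,

$$\sum_jM\lambda a^\beta=(\Lambda/n^2)^{\beta/(4+D)}\sum_jM\lambda^{1-2\beta/(4+D)}\le C(\Lambda/n^2)^{\beta/(4+D)}.$$

Thus the contributions of Steps 2 and 4 satisfy (b) and (c).

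*Step 5: the omitted levels.* The function $\chi_\infty=1-\sum_j\chi_j$ has Hölder constant $n^{o(1)}$, and it vanishes unless $p_\theta\le Cn^{\eta-1}$. By Lemma 2, both $|\chi_\infty\Psi(p_\theta)|$ and the Hölder constant of $\chi_\infty\Psi(p_\theta)$ in $\theta$ are at most

$$n^{o(1)}M(w)\min\{n^{\eta-1},\exp(-|w|^2/L)\}.$$

The integral of this bound is $n^{\eta-1+o(1)}=o(n^{-4/(4+D)})$. Hence $\int\chi_\infty\Psi(p_\theta)$ can be absorbed in $R_2$.

The function $\chi_\infty\Psi^{(1)}(p_\theta)$, evaluated at $W$, has size and Hölder constant at most $n^{o(1)}M(Z)$. For each $\theta$, it vanishes outside an event of probability $n^{\eta-1+o(1)}$. By Rosenthal's inequality, its centred average can be absorbed in $R_1$.

What remains is $\int\Psi(p_\theta)$ plus the centred average of $1+\log p_\theta(W)$ over part 1. This is the average of $\log p_\theta(W)$ over that part. Averaging over labellings and subtracting the marginal term gives $\tilde l_n$. ⊠

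The next lemma shows that one derivative of the density gives two derivatives of the likelihood. Let $\nu$ now denote Lebesgue or standard Gaussian measure on $\mathbb R^{d+1}$, and let $g$ be the density of $Z$ with respect to $\nu$. Let $\Pi=\Pi_\theta$ integrate out $\theta_\perp'x$ with respect to the corresponding factor of $\nu$. Put $F(\theta)=\int g\log(\Pi_\theta g)\,d\nu$.

**Lemma 4.** *Suppose A1–A2 hold with some $s>1$. Then $F$ and $l$ are twice continuously differentiable. For a skew-symmetric matrix $Q$, put $\partial=(Qx)'\nabla_x$. Along $\exp(\tau Q)\theta$, at $\tau=0$,*

$$\dot F=\int\log(\Pi g)\,\partial g\,d\nu,\qquad \ddot F=\int\frac{(\Pi\partial g-\partial\Pi g)\,\partial g}{\Pi g}\,d\nu.\tag{8}$$

**Proof.** Write $g^\tau(x,y)=g(\exp(\tau Q)x,y)$. Rotating $\theta$ is equivalent to replacing $g$ by $g^\tau$, which gives the first formula. By the rotation invariance of $\nu$,

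$$\dot F(\tau)-\dot F(0)=\int(\log\Pi g^\tau-\log\Pi g)(\partial g)^\tau d\nu+\int\{(\log\Pi g)^{-\tau}-\log\Pi g\}\,\partial g\,d\nu.$$

Divide by $\tau$ and let $\tau\to0$. By Lemma 2, the integrands, taken against Lebesgue measure, are dominated by $M(z)e^{-|z|^2/L}$. This proves the second formula.

The same calculation gives mixed derivatives, and dominated convergence gives their continuity. The marginal term in $l$ is treated by also integrating out $y$. ⊠

We now construct the alternatives. Let $\varphi$ denote the standard normal density in any dimension. Fix nonzero smooth functions $\beta$ and $\gamma$, supported in $(0,1)^k$ and $(0,1)$, with $\int\gamma=0$.

For $0<a\le1$, place $K\asymp a^{-D}$ disjoint boxes in $[0,1]^{k+1}$, with corners $(t_i,y_i)$ and sides $h_1=a^{1/s}$ in $t$ and $h_2=a^{1/r}$ in $y$. Given a direction $\vartheta$ and signs $\sigma_i$, put

$$\xi(x,y)=\frac{A}{\varphi(y)}\sum_{i=1}^K\sigma_i\,\beta\Big(\frac{\vartheta'x-t_i}{h_1}\Big)\gamma\Big(\frac{y-y_i}{h_2}\Big),\qquad A=\epsilon a,$$

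where $\epsilon$ is small enough that $|\xi|\le1/2$. Define $l_\xi(\theta)=\int\varphi\,\Psi(1+\Pi_\theta\xi)$, using the Gaussian version of $\Pi$.

**Lemma 5.** *Uniformly in $a$, $\epsilon$ and the signs, the derivatives of $l_\xi$ of order $i=0,1,2$ are bounded by $CA^2h_1^{-i}$. The maximum is at $\vartheta$. For some $c_1>0$,*

$$\nabla^2l_\xi(\theta)\le-cA^2h_1^{-2}I\quad\text{if }\rho(\theta,\vartheta)\le c_1h_1,$$

$$l_\xi(\theta)\le l_\xi(\vartheta)-cA^2\quad\text{if }\rho(\theta,\vartheta)\ge c_1h_1.$$

**Proof.** The $x$-derivatives of $\xi$ of order $i$ are bounded by $CAh_1^{-i}$. The first claim follows from $\int\varphi\xi=0$ and (8).

At $\vartheta$ we have $\Pi\xi=\xi$. For a geodesic direction, $\partial\xi$ is linear in $\vartheta_\perp'x$, so $\Pi\partial\xi=0$. At unit speed, (8) gives

$$\ddot l_\xi=-\int\varphi\,\frac{(\partial\xi)^2}{1+\xi}\le-cA^2h_1^{-2},$$

because the gradients of $\beta$ span $\mathbb R^k$.

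A rotation through an angle $\tau$ changes $\xi$ by at most $C\tau|x|A/h_1$, and its gradient by at most $C\tau(1+|x|)A/h_1^2$. It therefore changes the second expression in (8) by at most $C\tau A^2h_1^{-3}$. This proves the Hessian bound for small $c_1$.

Under $\varphi(1+\xi)$, the vector $X$ is standard normal, and $Y$ depends on it only through $T=\vartheta'X$. Up to a constant, $l_\xi(\theta)$ equals $I(Y;\theta'X)$. Along a shortest geodesic from $\vartheta$, the coordinates of $\theta'X$ in suitable bases are

$$\cos(\tau\omega_i)T_i+\sin(\tau\omega_i)N_i,\qquad0\le\tau\omega_i\le\pi/2,$$

where the $N_i$ are independent standard normal variables, independent of $(T,Y)$. Increasing $\tau$ amounts to rescaling and adding independent noise. By the data processing inequality, $l_\xi$ is nonincreasing along the geodesic. Together with the Hessian bound, this proves the remaining claims. ⊠

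Let $\xi_0$ be the same construction with $a=1$, a fixed small amplitude, a direction $\theta_0$, and the $y$-interval $[1,2]$. Put $p_0=\varphi(1+\xi_0)$ and $l_0=l_{\xi_0}$. The density $p_0$ is infinitely smooth and satisfies (1). Lemma 5 gives

$$c_0\rho(\theta,\theta_0)^2\le l_0(\theta_0)-l_0(\theta)\le C\rho(\theta,\theta_0)^2.\tag{9}$$

The Hölder norms of $\xi$, of order $s$ in $x$ and $r$ in $y$, are uniformly bounded. Hence the densities $p_0+\varphi\xi$ belong to $\mathcal P$ for $L\ge L_0$. They all have standard normal covariates. Since the two $y$-supports are disjoint, their expected log-likelihood is

$$l=l_0+l_\xi+\text{constant}.\tag{10}$$

**Lemma 6.** *Obtain $\vartheta_1,\dots,\vartheta_J$ by turning the first column of $\theta_0$ towards a fixed vector orthogonal to $\theta_0$, through angles in $[0,1]$ that differ by at least $\psi$. Draw the direction and signs uniformly, and then draw $n$ observations from $p_0+\varphi\xi$.*

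*Put $B=C\epsilon^4n^2a^{4+D}$. If $J=1$ or $Bh_1/\psi\le1/4$, the chi-square divergence of this mixture from $p_0^{\otimes n}$ is at most*

$$J^{-1}(e^B-1)+(1-J^{-1})(e^{Bh_1/\psi}-1).$$

*The same holds with $\varphi$ in place of $p_0$.*

**Proof.** On the support of $\xi$ we have $p_0=\varphi$. For two independent draws $\xi,\tilde\xi$, one plus the divergence equals

$$E\Big(1+\int\varphi\xi\tilde\xi\Big)^n\le E\exp(n\sigma'\Gamma\tilde\sigma),$$

where $\Gamma$ contains the inner products of the individual bumps.

If the directions agree, $\Gamma$ is diagonal, with entries at most $CA^2/K$. The expectation over signs is $\prod_i\cosh(n\Gamma_{ii})\le e^B$.

If they differ, one coordinate of the second index has conditional density at most $C/\psi$ given the first index. Thus each entry of $\Gamma$ is at most $CA^2h_1/(K\psi)$ in absolute value, while the absolute entries sum to at most $CA^2$. Hence $n^2\|\Gamma\|_F^2\le Bh_1/\psi$.

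Since $\cosh v\le e^{v^2/2}$, replacing each sign vector in turn by a standard normal vector can only increase the expectation. It is therefore at most

$$\det(I-n^2\Gamma'\Gamma)^{-1/2}\le\exp(n^2\|\Gamma\|_F^2).\qquad ⊠$$

We shall use two standard facts. First, suppose a continuous process $U$ on $\mathbb G$ has $L^q$ increments bounded by $v\rho^\alpha$, where $q\alpha>\dim\mathbb G$. Chaining (van der Vaart and Wellner, 1996, Theorem 2.2.4) gives

$$E\sup_{\rho(\theta,\theta_1)\le\delta}|U(\theta)-U(\theta_1)|\le Cv\delta^\alpha.\tag{11}$$

Second, if a $C^2$ function satisfies A3, every sufficiently small $C^2$ perturbation satisfies it with any prescribed smaller constant, about a nearby maximiser. This follows from continuity of the Hessian near the maximum and uniform approximation elsewhere.

**Proof of Theorem 1.**

*Upper bound, $s\ge1$.* By (3) and Lemma 1, the process $U=\tilde l_n-l+R_1+R_2$ has $L^q$ increments bounded by $C\delta_n\rho$. On the event in Lemma 1,

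$$\kappa\rho(\hat\theta_n,\theta_*)^2\le U(\hat\theta_n)-U(\theta_*).$$

By (11) and Markov's inequality, the probability that this holds with $2^{i-1}\delta_n<\rho(\hat\theta_n,\theta_*)\le2^i\delta_n$ is at most $C2^{-i}$. Summing over large $i$ gives the bound.

*Upper bound, $s<1$.* Let $\theta^\circ$ be a point of $\mathbb G_n$ nearest to $\theta_*$. By (3), $l(\theta_*)-l(\theta^\circ)\le C/n$. Since $|\mathbb G_n|^{1/q_n}\le C$, Lemma 1(b) gives $\max_{\mathbb G_n}|R_2|=O_P(\delta_n^2)$.

Put $U=\tilde l_n-l+R_1$. For any $\epsilon>0$, apply (3) and Lemma 1(a) with a sufficiently large fixed $q$. Simultaneously on $\mathbb G_n$,

$$|U(\theta)-U(\theta^\circ)|\le O_P(n^{-1/2+\epsilon})\rho(\theta,\theta^\circ)^s.$$

Writing $\hat\rho=\rho(\hat\theta_n,\theta_*)$, we obtain

$$\kappa\hat\rho^2\le O_P(n^{-1/2+\epsilon})\hat\rho^s+O_P(\delta_n^2).$$

Hence $\hat\rho=O_P(\delta_n+n^{-(1/2-\epsilon)/(2-s)})$. Since $4s+D>4s+1/s\ge4$, we have $1/(4-2s)>2/(4+D)$. The second term is therefore negligible for small $\epsilon$.

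For the lower bounds we use Le Cam's argument. It suffices to find a mixture within total variation $1/2$ of $p_0^{\otimes n}$ whose components belong to $\mathcal P_\kappa$ and have maximisers at distance at least $c\delta_n$ from $\theta_0$. Take $\kappa_0=c_0/2$.

*Lower bound, $s\ge1$.* Rotating $p_0$ through $c/\sqrt n$ changes one observation by at most $Cc^2/n$ in chi-square divergence. This gives the term $n^{-1/2}$.

For the other term, take $a=n^{-2/(4+D)}$ and $J=1$, with $\rho(\vartheta_1,\theta_0)=c_1h_1$. Since $a\le h_1$, the $C^2$ norm of $l_\xi$ is at most $C\epsilon^2$. For small $\epsilon$, (9)–(10) therefore give A3 for every choice of signs.

By Lemma 5, the derivative of $l_\xi$ at $\theta_0$ towards $\vartheta_1$ is at least $cA^2/h_1$. Since $\nabla l_0(\theta_0)=0$ and the Hessian of $l$ is bounded,

$$\rho(\theta_*,\theta_0)\ge cA^2/h_1=c\epsilon^2n^{-(4-2/s)/(4+D)}.$$

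By Lemma 6, the divergence is at most $e^{C\epsilon^4}-1$, which is small.

*Lower bound, $s<1$.* Take $a=(\log n/n^2)^{1/(4+D)}$ and $\delta=c_2A$, with $c_2$ small. Now $h_1/\delta\le n^{-c}$, where $c$ does not depend on $\epsilon$. Choose angles in $[\delta/2,\delta]$ with spacing $\psi=(\delta h_1)^{1/2}$. Then

$$J\ge n^c,\qquad h_1/\psi\le n^{-c},\qquad B=C\epsilon^4\log n.$$

For small $\epsilon$, the divergence in Lemma 6 tends to zero.

It remains to locate the maximiser and verify A3. Fix one direction $\vartheta$ and any signs. Let $\theta_*$ maximise $l$ on the closed ball of radius $c_1h_1$ about $\vartheta$. Since $A/h_1\to\infty$, Lemma 5 makes $l$ strongly concave on this ball, with a constant tending to infinity. Hence the inequality in A3 holds there.

Outside the ball, Lemma 5 and (9) give, for small $c_2$,

$$\begin{aligned}l(\theta_*)-l(\theta)&\ge cA^2-C\delta^2+c_0\rho(\theta,\theta_0)^2\\&\ge c_0\{4\delta^2+\rho(\theta,\theta_0)^2\}\ge\tfrac12c_0\rho(\theta,\theta_*)^2.\end{aligned}$$

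The last step uses $\rho(\theta_*,\theta_0)\le2\delta$. Thus A3 holds globally. Finally, $\rho(\theta_*,\theta_0)\ge\delta/2-c_1h_1\ge c\delta_n$. ⊠

**Proof of Theorem 2.** (a) The assumption implies $s>1$. By Lemma 1 and (11), the oscillation of $R_1+R_2$ on any ball of radius $C/\sqrt n$ about $\theta_*$ is $o_P(1/n)$.

Both $\hat\theta_n$ and a maximiser of $\tilde l_n$ are root-$n$ consistent, by the argument for Theorem 1. Consequently,

$$\tilde l_n(\hat\theta_n)\ge\max\tilde l_n-o_P(1/n).$$

The criterion $\log f_\theta(y|\theta'x)$ is differentiable in $\theta$, and (3) gives it a square-integrable Lipschitz constant. Its mean has a nonsingular quadratic expansion by Lemma 4 and A3. Under these conditions, Theorem 5.23 of van der Vaart (1998) gives the stated expansion for every consistent $o_P(1/n)$-maximiser.

For efficiency, take $p_\tau=p(1+\tau g)$, where $g$ is smooth and compactly supported, with $Eg=0$. By (8), $l_\tau\to l$ in $C^2$. The slack in $L$ and $\kappa$ therefore ensures that $p_\tau\in\mathcal P_\kappa$ for small $\tau$. Moreover,

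$$\partial_\tau l_\tau(\theta)=E\{g(Z)\log f_{\theta,\tau}(Y|\theta'X)\}.$$

The gradient of this expression in $\theta$ is jointly continuous in $(\theta,\tau)$. By the implicit function theorem, the maximiser has derivative $V^{-1}E(Sg)$ at $\tau=0$.

These functions $g$ are dense in the mean-zero subspace of $L^2(p)$. Hence $V^{-1}S$ is the efficient influence function. Asymptotic linearity with this influence function is equivalent to efficiency (van der Vaart, 1998, Lemma 25.23).

(b) Use the alternatives for $s\ge1$, now with $a^{2-1/s}=\tau/\sqrt n$, where $\tau\in(0,1)$ is fixed. Their ratios to $p_0$ tend uniformly to one. On the boundary, $4+D=4(2-1/s)$, so $B\le C\tau^4$. The mixture is thus within total variation $C\tau^2$ of $p_0^{\otimes n}$.

Since $s>1$, we have $l_\xi\to0$ in $C^2$. The equation for the maximiser gives $\{V+o(1)\}u_*=\nabla l_\xi(\theta_0)$. If $v$ is the unit direction towards $\vartheta_1$, then $v'Vu_*\ge c\tau/\sqrt n$, uniformly in the signs.

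Suppose a common limit law exists, and let $H$ be the distribution function of its image under $u\mapsto v'Vu$. Compare the event $\{\sqrt n\,v'V\check u_n\le x\}$ under $p_0$ and under the mixture. This gives

$$H(x)-H(x-c\tau)\le C\tau^2,$$

first at continuity points and then everywhere. A bounded interval is covered by $O(1/\tau)$ intervals of length $c\tau$. Letting $\tau\to0$ shows that $H$ gives every bounded interval mass zero, a contradiction. ⊠

**Proof of Theorem 3.** Take $\Lambda=\log n$. By (3) and (11), $\sup_{\mathbb G}|\tilde l_n-l|=O_P(n^{-1/2})$. Lemma 1(a), with large fixed $q$, and Lemma 1(b) give

$$\max_{\mathbb G_n}|\hat l_n-l|=O_P\big(n^{-1/2}+(\log n/n^2)^{2/(4+D)}\big).$$

Restricting the maximum of $l$ to $\mathbb G_n$ costs $O(1/n)$. The construction of Section 2.2, with $t$ deleted and the sign reversed, estimates the entropy of $Y$ at least as accurately. Adding this estimate to $\max_{\mathbb G_n}\hat l_n$ proves the upper bound.

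For the lower bound, first consider $\varphi(1+\tau\xi_0)$. Its maximal information is $I(Y;X)$, which is convex in $\tau$, zero at $\tau=0$ and positive at $\tau=1$. Comparing $\tau=1$ with $\tau=1+c/\sqrt n$ gives the term $n^{-1/2}$.

Next take the null density $\varphi$, for which $I_*=0$. Apply Lemma 6 with $a=(\log n/n^2)^{1/(4+D)}$ and angles filling $[0,1]$ with spacing $h_1^{1/2}$. For small $\epsilon$, the divergence tends to zero. Under every alternative, Lemma 5 and the nonnegativity of mutual information give

$$I_*\ge\max l_\xi-\min l_\xi\ge cA^2=c\epsilon^2(\log n/n^2)^{2/(4+D)}.$$

This gives the second term. ⊠
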